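\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Price of Splitting a Dataset: Tight Drift Bounds for\\ CoCoD-SGD and Local-SGD under the Best Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD with periodic averaging reaches a linear speedup on $N$ workers with $O(N^{3/2}T^{1/2})$ communication rounds in $T$ steps if the workers hold identical data, and with $O(N^{3/4}T^{3/4})$ rounds if they do not. CoCoD-SGD \citep{shen} comes with the second guarantee, although it splits one training set by itself and could split it at random, or optimally. We determine how much a good split can gain on smooth non-convex losses. With $n$ samples, $d$ parameters, $E$ epochs and gradient variance $\sigma^2$, the worst-case error under the best partition is given by the known bound with gradient dissimilarity $\zeta^2=\sigma^2\min\{1,E,d/n\}$. This is tight up to constants when $d\ge n$, and up to logarithms down to dimensions near the total batch size. The usual estimate for a random split is the much smaller $\sigma^2N/n$. The lower bound comes from a single dataset on which the iterates learn the partition, whichever one is used. A uniformly random partition attains the upper bound. In particular, for an overparameterized model trained for at least one epoch, no way of splitting the data improves on $N^{3/4}T^{3/4}$ rounds. All results also hold for Local-SGD.
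\end{abstract}

\section{Introduction}

Data-parallel training saves communication by letting each worker take $k$ local steps between averaging rounds. In the meantime the local models drift apart, and this drift limits $k$. It is driven by sampling noise and by the dissimilarity $\zeta^2$ between the gradients of the local objectives. The second source is the more costly one. It shortens the period for which a linear speedup is guaranteed from $T^{1/2}/N^{3/2}$ to $T^{1/4}/N^{3/4}$.

\citet{shen} prove the shorter period for CoCoD-SGD, which overlaps the averaging with computation. Their method includes a step that has no counterpart in federated learning: it divides one training set among the workers, in proportion to their speeds. Only the sizes of the shards are prescribed, so $\zeta$ is the outcome of a design choice. At any fixed point, a random split of $n$ samples has expected dissimilarity at most $\sigma^2N/n$, and a carefully balanced split may do better. This suggests that the dissimilarity term in their bound could be made negligible.

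We show that it cannot, and we find its true size. The estimate at a fixed point fails because the iterates depend on the partition. They can record which samples share a worker, and then move to a region where exactly those shards disagree. The effect is limited by the number of samples that the run has drawn and by the number that the model can store. The relevant dissimilarity turns out to be $\sigma^2$ times the fraction of the training set that the model can have memorized.

Our results are the following.
\begin{itemize}
\item We construct a dataset of smooth losses on which \emph{every} partition causes as much drift as dissimilarity $\sigma^2\min\{1,E,d/n\}$, up to a logarithm in the last entry. The partition may be chosen with full knowledge of the losses.
\item We prove a matching guarantee for a uniformly random partition, with no assumption on dissimilarity. For $d\ge n$ this gives the worst-case rate under the best partition up to universal constants.
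\item For $d\ge n$ we deduce that a linear speedup takes $\Theta(N^{3/2}T^{1/2}+N^{3/4}T^{3/4}\min\{1,E\}^{1/2})$ rounds. Thus the communication complexity of \citet{shen} can be improved within the first epoch, and not afterwards.
\end{itemize}

\section{Related work}

Local-SGD was shown to have a linear speedup by \citet{stich} for strongly convex losses. For non-convex losses, $O(N^{3/4}T^{3/4})$ rounds suffice in general \citep{yu} and $O(N^{3/2}T^{1/2})$ suffice for identical data \citep{wangjoshi}. Overlapped methods such as CoCoD-SGD, Overlap-Local-SGD \citep{overlap} and LOSCAR-SGD \citep{loscar} are analyzed under identical data or under an assumed bound on the dissimilarity. Control variates remove the dependence on dissimilarity by changing the algorithm \citep{scaffold}. Our question is whether it can be removed by changing the partition.

Lower bounds for Local-SGD are known for identical data \citep{woodworth-a,glasgow} and for heterogeneous data \citep{scaffold,woodworth-b,glasgow,patel24,patel26}. The heterogeneous bounds are the closest earlier results. They show that the dissimilarity term is necessary when an adversary chooses each worker's objective, and they leave open what happens if the samples may be pooled and dealt out again. The last stage of our construction borrows from this line. A quadratic with different curvatures on its two sides was used by \citet{woodworth-a} and \citet{glasgow} to turn spread into bias, and \citet{patel26} obtain a drift bound from objectives that differ only by linear terms.

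Random partitions are known to help on convex problems. They make the local Hessians similar \citep{dane}, and \citet{lee} bound the number of rounds needed for strongly convex finite sums split at random. Convex analyses of Local-SGD need the dissimilarity only at the minimizer \citep{khaled,koloskova}. That point does not depend on the partition, so the estimate $\sigma^2N/n$ is valid there. Our lower bound shows that this has no non-convex analogue. Our upper bound conditions on the samples already drawn, as in analyses of sampling without replacement \citep{shamir}.

The idea of storing samples in the iterate comes from lower bounds on generalization \citep{koren,schliserman}. In that setting \citet{vansover} find a transition after one epoch. Making SGD carry out a prescribed computation also appears in \citet{abbe}. Our setting adds two difficulties. The object to be learned is the partition, which no single sample reveals and which has to survive averaging. Also, the sample losses must be smooth, so a memory that is written faintly cannot affect the gradients until it has been amplified. To our knowledge, no drift lower bound that holds for every partition was known.

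\section{Algorithms and Construction}

This section fixes the setting and outlines the hard dataset.

\subsection{Preliminary}
\subsubsection{Problem Definition}
A \emph{dataset} is a family of losses $f(\cdot,\xi):\R^d\to\R$ indexed by $\xi\in\D=\{1,\dots,n\}$. There are $N\ge2$ workers, and worker $i$ uses batch size $M_i$. Put $B=\sum_iM_i$, $p_i=M_i/B$ and $n_i=p_in$. We assume that $B\le n$ and that the $n_i$ are integers. A \emph{partition} $\mathcal P=(\D_1,\dots,\D_N)$ splits $\D$ into disjoint shards with $|\D_i|=n_i$, which is the proportional rule of \citet{shen}. The objective is
\begin{equation}
f(x)=\frac1n\sum_{\xi\in\D}f(x,\xi)=\sum_{i=1}^Np_if_i(x),\qquad f_i(x)=\frac1{n_i}\sum_{\xi\in\D_i}f(x,\xi).
\end{equation}

\subsubsection{Notations}
\begin{itemize}
\item $\gamma$ is the learning rate, $k$ the communication period and $T$ the number of steps.
\item $E=BT/n$ is the number of epochs. It may be smaller than one.
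\item $\|\cdot\|$ is the Euclidean or operator norm. A set is $\rho$-separated if its points are at mutual distance at least $\rho$.
\item $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.
\end{itemize}

\subsection{CoCoD-SGD and Local-SGD}
All workers start at $0$. At step $t$, worker $i$ draws $\xi_t^{i,1},\dots,\xi_t^{i,M_i}$ independently and uniformly from $\D_i$. It forms $G_t^i=\frac1{M_i}\sum_j\nabla f(x_t^i,\xi_t^{i,j})$ and subtracts $\gamma G_t^i$ from its model. Write $\hat x_t=\sum_ip_ix_t^i$ and $\hat G_t=\sum_ip_iG_t^i$. Round $r$ consists of the steps $rk,\dots,rk+k-1$. At the end of a round that began at step $t$, Local-SGD sets $x^i_{t+k}\leftarrow\hat x_{t+k}$, while CoCoD-SGD sets $x^i_{t+k}\leftarrow\hat x_t+(x^i_{t+k}-x^i_t)$. In both cases
\begin{equation}\label{rep}
\hat x_{t+1}=\hat x_t-\gamma\hat G_t,\qquad x_t^i=-\gamma\sum_{\tau<\pi(t)}\hat G_\tau-\gamma\sum_{\tau=\pi(t)}^{t-1}G_\tau^i ,
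\end{equation}
where $\pi(t)=k\lfloor t/k\rfloor$ for Local-SGD and $\pi(t)=k\max\{\lfloor t/k\rfloor-1,0\}$ for CoCoD-SGD. Every statement below holds for both algorithms.

\subsection{A Dataset That Learns Its Partition}
The losses are fixed before the partition, and they cannot see which worker evaluates them. The construction gets around this with three techniques.
\begin{itemize}
\item \textbf{Recording.} The first batch of a round leaves a small tag in the local model. Later samples of that round read the tag and write the pair (tag, sample) into a second register. An algebraic code keeps the pairs readable after averaging. Samples that are drawn twice link different rounds of the same worker. The record therefore identifies large subsets of distinct shards.
\item \textbf{Amplifying.} The record determines a vector $s\in\{-1,0,1\}^n$ that sums to zero and never takes both signs on one shard. The model takes a tiny step in a direction reserved for $s$. Negative curvature then carries it far in that direction.
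\item \textbf{Tilting.} In the region so reached, sample $\xi$ tilts a one-dimensional piecewise quadratic by an amount proportional to $s_\xi$. The tilts cancel in $f$ but not in the $f_i$. The workers pull apart in every round, and their average stays away from the minimizer.
\end{itemize}
If a fraction $\theta$ of the samples is recorded, the variance bound allows tilts of size $\sigma/\sqrt\theta$. The shard gradients then differ by about $\sigma\sqrt\theta$.

\section{Theoretical Analysis}

We state the bounds here and prove them in the appendix. They concern the following quantities.

\begin{definition}
The error on a dataset $f$ with partition $\mathcal P$, and the worst-case error under the best partition, are
\[
\Err(f,\mathcal P)=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat x_t)\|^2,\qquad \Err^*=\sup_f\min_{\mathcal P}\Err(f,\mathcal P).
\]
The supremum is over the datasets that satisfy Assumption~\ref{ass} below.
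\end{definition}

\subsection{Main Results}
Since the partition is ours to choose, the assumptions must not refer to it.

\begin{assumption}\label{ass}
For positive constants $L,\sigma,\Delta$:
\begin{itemize}
\item[(1)] \textbf{Smooth samples}: each $\nabla f(\cdot,\xi)$ is $L$-Lipschitz.
\item[(2)] \textbf{Bounded variance}: $\frac1n\sum_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\item[(3)] \textbf{Bounded gap}: $f(0)-\inf f\le\Delta$.
\end{itemize}
\end{assumption}

Suppose that the variance within each shard is at most $\sigma^2$ and that $\sum_ip_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. Then Theorem~1 of \citet{shen} bounds the error by a constant multiple of
\begin{equation}\label{U}
U(\zeta^2)=\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{B}+\frac{\gamma^2L^2kN\sigma^2}{B}+\gamma^2L^2k^2\zeta^2 ,
\end{equation}
provided that $\gamma Lk$ is at most a constant smaller than $1/\sqrt{32}$. Our first theorem shows that no partition avoids the last term.

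\begin{theorem}\label{lower}
There is a universal constant $C_0$ with the following property. Suppose that $\max_ip_i\le2/3$, $\sigma^2\le L\Delta$, $2\le k\le T/C_0$ and $C_0\log(nT)/T\le\gamma L\le1$. Let $\theta$ satisfy
\begin{gather}
\theta\le\min\{1,E\}/C_0,\qquad C_0\,\theta n\log(1/\theta)\le d,\label{up}\\
\theta\ge\max\Big\{\frac Bn,\ \frac{C_0}{k\min_iM_i},\ \frac{C_0}{\gamma LT}\Big\}.\label{down}
\end{gather}
Then there is a dataset satisfying Assumption~\ref{ass} such that, for every partition $\mathcal P$,
\[
\Err(f,\mathcal P)\gtrsim\theta\sigma^2\min\{1,\gamma Lk\}^2 .
\]
\end{theorem}

Condition \eqref{up} says that the run is long enough to draw $\theta n$ samples and that the model is large enough to store them. The next theorem shows that both limits are real.

\begin{theorem}\label{upper}
Under Assumption~\ref{ass}, let $\gamma Lk\le1/5$ and $\iota=\log(nT(2+L\Delta/\sigma^2))$. Every partition satisfies $\Err(f,\mathcal P)\lesssim U(\sigma^2)$. A uniformly random partition satisfies
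\[
\E_{\mathcal P}\,\Err(f,\mathcal P)\lesssim U\Big(\sigma^2\min\Big\{1,\ E,\ \frac{(d+N)\iota}{n}\Big\}\Big).
\]
\end{theorem}

For workers of comparable speed, the first three terms of \eqref{U} are also unavoidable under every partition. This gives the exact rate.

\begin{corollary}\label{rate}
There is a universal constant $C_2$ with the following property. Suppose that $\max_iM_i\le2\min_iM_i$, $n\ge C_2B$, $\sigma^2\le L\Delta$, $k\ge2$, $\gamma Lk\le1/5$ and $\gamma LT\ge C_2\log(nT)$. If $d\ge n$, then
\[
\Err^*\asymp\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{B}+\frac{\gamma^2L^2kN\sigma^2}{B}+\gamma^2L^2k^2\sigma^2\min\{1,E\}.
\]
If $C_2B\log n\le d<n$, then
\[
U\Big(\sigma^2\min\Big\{E,\frac d{n\log n}\Big\}\Big)\lesssim\Err^*\lesssim U\Big(\sigma^2\min\Big\{1,E,\frac{d\iota}n\Big\}\Big).
\]
\end{corollary}

Tuning the learning rate gives the communication complexity.

\begin{corollary}\label{comm}
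Let $L=\sigma=\Delta=1$ and $M_i=1$. Let $T\to\infty$ with $2\le N\le T^{1/3}$, $d\ge n\ge C_2N$ and $\log n=o(\sqrt T)$. Among the choices of $(\gamma,k)$ with $\gamma k\le1/5$ that achieve $\Err^*=O(1/\sqrt{NT})$, the smallest number of rounds $T/k$ has order
\[
N^{3/2}T^{1/2}+N^{3/4}T^{3/4}\min\{1,E\}^{1/2}.
\]
If $E\ge1$, this order is $N^{3/4}T^{3/4}$, and it remains optimal among all $\gamma>0$ and $k\le T/C_0$.
\end{corollary}

\begin{remark}[best and worst partitions]
In Corollary~\ref{rate} with $d\ge n$ and $E\ge1$, we have $\Err^*\asymp U(\sigma^2)$. By Theorem~\ref{upper}, the best partition and the worst partition then have the same worst-case rate. Here $\theta$ is a constant, and the hard dataset has $\|\nabla f(x,\xi)-\nabla f(x)\|\lesssim\sigma$ for all $x$ and $\xi$. So under every partition it also meets the assumptions of \citet{shen}, with both variance parameters $O(\sigma^2)$.
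\end{remark}

\begin{remark}[the longest period is not monotone]
For a fixed number of workers, Corollary~\ref{comm} has three regimes.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$T\le n^{2/3}$&$n^{2/3}\le T\le n$&$T\ge n$\\
\midrule
Longest period&$T^{1/2}$&$n^{1/2}T^{-1/4}$&$T^{1/4}$\\
Rounds&$T^{1/2}$&$n^{-1/2}T^{5/4}$&$T^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}
Split data stop behaving like identical data after $n^{2/3}$ steps, long before the first epoch ends. From then until the end of that epoch, a longer run needs a shorter period.
\end{remark}

\begin{remark}[scope]
The hard dataset depends on the parameters of the run, including $\gamma$, $k$ and $T$, but not on the partition. Sampling within a shard is with replacement, as in the analysis of \citet{shen}. The bounds describe what smoothness and bounded variance can guarantee for these two algorithms. They do not assert that a particular neural network behaves in this way.
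\end{remark}

\subsection{Time Speedup Analysis}
When the iteration speedup is linear, the cost model of \citet{shen} gives CoCoD-SGD the time speedup $N/(1+\varrho/k)$. Here $\varrho$ is the part of one communication that the overlap does not hide, measured in gradient steps. Suppose that $\varrho\ge1$. A linear time speedup then needs $k\gtrsim\varrho$.

Fix a budget of $NT=En$ gradients with $E\ge1$, in the setting of Corollary~\ref{comm}. The longest period has order $(En)^{1/4}/N$, so the number of workers is limited to order $(En)^{1/4}/\varrho$ under the best partition. If every worker could sample from the whole dataset, \eqref{U} with $\zeta=0$ would allow the period $(En)^{1/2}/N^2$, and hence $(En)^{1/4}/\sqrt\varrho$ workers. Splitting the data thus costs a factor of at least order $\sqrt\varrho$ in the number of workers that can be used with this guarantee.

\section{Conclusion}
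We determined how far the choice of partition can improve CoCoD-SGD and Local-SGD on smooth non-convex losses. The effective dissimilarity is $\sigma^2\min\{1,E,d/n\}$, and a random partition attains it. The logarithmic gap for $d<n$ remains open, as does the exact rate when the data are redistributed during training.

\appendix
\section*{Appendix: proofs}

We begin with the tilting stage. The first lemma turns disagreement between shards into a large gradient at the average model.

\begin{lemma}\label{drift}
Let $\psi(y)=\ell(\frac32y^2+y|y|)$, where $\gamma\ell T\ge1$, and let $2\le k\le T/24$. Fix a partition, and let $y$ be a coordinate with $\partial_yf(x)=\psi'(y)$ for all $x$. Let $\omega\in\R^n$ be determined by the draws at steps $t<2T/3$, with $\sum_\xi\omega_\xi=0$. Suppose that in every run
\begin{equation}\label{tilt}
|\partial_yf(x_t^i,\xi)-\psi'(y_t^i)-\omega_\xi|\le\ell|y_t^i|\qquad\text{for all }i,\ \xi\text{ and }2T/3\le t<T.
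\end{equation}
Let $X_i$ be $1/M_i$ times the sum of $\omega_\xi$ over $\lfloor k/2\rfloor M_i$ fresh draws from $\D_i$. Then
\[
\Err(f,\mathcal P)^{1/2}\gtrsim\min\{\gamma\ell,1/k\}\sum_ip_i\E|X_i| .
\]
\end{lemma}

\begin{proof}
Condition on the draws at steps $t<2T/3$. With conditional expectations, put
\[
\mu_t=\E\hat y_t,\qquad Y_t=\sum_ip_i\E|y_t^i|,\qquad\Sigma=\sum_{2T/3\le t<T}|\mu_t|,\qquad \bar X=\sum_ip_i\E|X_i|.
\]
We have $\psi'(y)=\ell(3y+2|y|)$, and the shard means of $\omega$ have weighted sum zero. By \eqref{tilt}, the $y$-coordinate of $\E\hat G_t$ is therefore at least $3\ell\mu_t+\ell Y_t$. Hence
\[
\gamma\ell Y_t\le\mu_t-\mu_{t+1}+3\gamma\ell|\mu_t| .
\]
Each of the intervals $[2T/3,3T/4]$ and $[11T/12,T-1]$ contains at least $T/24$ integers. Choose $t'$ in the first and $t''$ in the second with $|\mu_{t'}|,|\mu_{t''}|\le24\Sigma/T$. Summation gives
\begin{equation}\label{spread}
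\sum_{t'\le t<t''}Y_t\le\Big(\frac{48}{\gamma\ell T}+3\Big)\Sigma\le51\Sigma .
\end{equation}

Now take a round contained in $[t',t'')$ and put $k'=\lfloor k/2\rfloor$. If $t$ is one of its first $k'$ steps, then $t+k'$ belongs to the same round, so $x^i_{t+k'}=x_t^i-\gamma\sum_{\tau=t}^{t+k'-1}G^i_\tau$. By \eqref{tilt}, $|\partial_yf(x_\tau^i,\xi)-\omega_\xi|\le6\ell|y^i_\tau|$. It follows that
\[
\gamma\bar X\le Y_t+Y_{t+k'}+6\gamma\ell\sum_{\tau=t}^{t+k'-1}Y_\tau .
\]
Summing over these $k'$ values of $t$ shows that the sum of $Y_\tau$ over the round is at least $k'\gamma\bar X/(1+3\gamma\ell k)$. There are at least $T/(6k)-2\ge T/(12k)$ such rounds, and $k'\ge k/3$. With \eqref{spread} we obtain $\ell\Sigma/T\gtrsim\min\{\gamma\ell,1/k\}\bar X$.

Finally, $\|\nabla f(\hat x_t)\|\ge|\psi'(\hat y_t)|\ge\ell|\hat y_t|$. Remove the conditioning and apply Jensen's inequality.
\end{proof}

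Next we show that a suitable tilt can be computed from an anonymous record of the draws. Under the hypotheses of Theorem~\ref{lower}, define
\[
T_0=\lfloor\theta n/B\rfloor\ge1,\qquad h=\min\{k-1,T_0\},\qquad Q=\lfloor T_0/h\rfloor,\qquad t_1=(Q+1)k .
\]
If $Q\ge2$, then $h=k-1\ge k/2$. Also $T_0\le T/C_0$ by \eqref{up}. Consequently
\begin{equation}\label{times}
\frac{\theta n}{4B}\le Qh\le\frac{\theta n}B,\qquad t_1\le2T_0+2k\le\frac{4T}{C_0}.
\end{equation}
For $0\le r<Q$, call $rk+1,\dots,rk+h$ the \emph{recorded steps} of round $r$. Let $S_{i,r}$ be the set of samples that worker $i$ draws at these steps. The \emph{record} lists, for each $r$, the unordered family $\{S_{1,r},\dots,S_{N,r}\}$. Put
\[
\mathcal S=\Big\{s\in\{-1,0,1\}^n:\ \sum_\xi s_\xi=0,\ \sum_\xi|s_\xi|\le\theta n\Big\}.
\]

\begin{lemma}\label{decode}
If $C_0$ is large enough, there is a map from records to vectors $s\in\mathcal S$ such that, for every partition,
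\[
\E\sum_i\Big|\sum_{\xi\in\D_i}s_\xi\Big|\ge\frac{\theta n}{60}.
\]
\end{lemma}

\begin{proof}
Form a graph with one vertex for each of the $NQ$ sets in the record, and join two vertices if their sets intersect. The shards are disjoint, so each component belongs to a single worker. Call a component \emph{large} if it has more than $Q/2$ vertices, and call the union of its sets a \emph{cluster}. Each shard contains at most one cluster.

Consider the vectors in $\mathcal S$ that vanish outside the clusters and do not take both signs on any cluster. Let $s$ be one with the most non-zero entries, with ties broken lexicographically. This rule uses only the record. Since $s$ does not take both signs on any shard, the sum in the lemma equals $\sum_\xi|s_\xi|$.

Fix a worker $i$. It makes $m=QhM_i$ recorded draws, and $\theta n_i/4\le m\le\theta n_i$ by \eqref{times}. Each of them repeats an earlier one with probability at most $\theta$. By Markov's inequality, there are at most $m/8$ repeats except with probability $8\theta\le1/20$.

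Suppose that there are at most $m/8$ repeats but worker $i$ has no large component. Then $Q\ge2$. Collecting components until they cover at least $Q/4$ rounds gives a set $J$ of rounds with $Q/4\le|J|\le3Q/4$. The draws in $J$ take at least $m/8$ distinct values, and the other draws, at least $m/4$ in number, avoid all these values. For fixed $J$, this has probability at most
\[
\exp\Big(-\frac{m^2}{32n_i}\Big)\le\exp\Big(-\frac{\theta m}{128}\Big)\le\exp\Big(-\frac{Q\theta kM_i}{256}\Big)\le e^{-QC_0/256},
\]
where the last step uses \eqref{down}. The union over at most $2^Q$ sets $J$ has probability at most $1/20$. So with probability at least $9/10$, worker $i$ has a cluster of size at least $m/2-m/8\ge\theta n_i/12$. Call the worker successful in that case.

As $\max_ip_i\le2/3$, the workers can be divided into two groups, each of total weight at least $1/3$. By Markov's inequality, the successful workers carry at least half the weight of a given group with probability at least $4/5$. Hence, with probability at least $3/5$, the clusters of each group contain at least $\theta n/72$ samples. Assign $+1$ to $\lceil\theta n/72\rceil$ of them in one group and $-1$ to equally many in the other. This vector is admissible, because at most $\theta n$ samples are recorded. Thus $\sum_\xi|s_\xi|\ge\theta n/36$ with probability at least $3/5$.
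\end{proof}

To store the record in the model we use two standard codes.

\begin{lemma}\label{codes}
(a) There is a map $\phi:\D\times\D\to\mathbb Z^{2B}$ with $\|\phi\|\le3n^3$ such that the mean of $\phi$ over any non-empty list of at most $B$ pairs determines the set of pairs in the list.

(b) For each $m\ge0$, the unit sphere of $\R^{m+1}$ contains a $\frac12$-separated set of $2^m$ points.
\end{lemma}

\begin{proof}
(a) Number the pairs $1,\dots,n^2$ and take a prime $q$ with $n^2<q\le2n^2$. Let $\phi(j)$ consist of the residues of $j,j^2,\dots,j^{2B}$ in $\{0,\dots,q-1\}$. Suppose that two lists of lengths $M,M'\le B$, with multiplicities $m_j,m_j'$, have the same mean. Then $\sum_j(M'm_j-Mm'_j)\phi(j)=0$. At most $2B$ coefficients are non-zero, and any $2B$ of the vectors $\phi(j)$ are independent modulo $q$ by the Vandermonde determinant. So every coefficient is divisible by $q$. Its absolute value is at most $B^2<q$, so it is zero.

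(b) A maximal $\frac12$-separated subset of the unit ball of $\R^m$ is a $\frac12$-net. By comparing volumes, it has at least $2^m$ points. Lift it to the upper hemisphere.
\end{proof}

The next lemma implements a lookup table by a gradient step. Fix a non-increasing $C^\infty$ function $\beta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. In every dimension, $x\mapsto\beta(\|x\|/\rho)$ has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. Put $\eta=1/(12n^3T)$.

\begin{lemma}\label{writer}
Let $\Lambda$ be a $\rho$-separated set and let $g:\Lambda\to\R^m$ satisfy $\|g\|\le3n^3$. Define
\[
W_{\rho,g}(a;b)=-\frac{\eta\rho}{\gamma}\sum_{a'\in\Lambda}\beta\Big(\frac{\|(a-a',b)\|}{\rho}\Big)\langle g(a'),b\rangle .
\]
Then $|W_{\rho,g}|\le\rho^2/(\gamma T)$, $\|\nabla W_{\rho,g}\|\lesssim\rho/(\gamma T)$ and $\|\nabla^2W_{\rho,g}\|\lesssim1/(\gamma T)$. If $a\in\Lambda$ and $\|b\|\le\rho/4$, then
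\[
\nabla_aW_{\rho,g}=0,\qquad-\gamma\nabla_bW_{\rho,g}=\eta\rho\,g(a).
\]
If $a$ is at distance at least $\rho$ from $\{a':g(a')\ne0\}$, then $\nabla W_{\rho,g}=0$ for every $b$.
\end{lemma}

\begin{proof}
The summands are supported on disjoint balls of radius $\rho/3$, on which $|\langle g(a'),b\rangle|\le n^3\rho$. The bounds follow from the product rule. If $a\in\Lambda$ and $\|b\|\le\rho/4$, the factor $\beta$ of the summand $a'=a$ has value one and gradient zero. In the last case all summands vanish near $(a,b)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
We first choose a large universal constant $C_1$, and then $C_0$ large in terms of $C_1$. Put
\[
\ell=\frac L{C_1},\qquad A=\frac{\sigma}{L\sqrt\theta},\qquad\rho_0=\frac AT,\qquad\rho_1=\frac{\eta\rho_0}{B^2},\qquad\rho_2=\frac{\eta\rho_1}{B^2}.
\]
By \eqref{down}, $1/(\gamma T)\le\theta\ell$.

\medskip\noindent\emph{Step 1: the losses.}
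Write $x=(c,u,v,z,y)$. The clock $c$ and the coordinate $y$ are scalars. The register $u$ has one block in $\R^{2B}$ for each round $r<Q$, and $v$ has one such block for each recorded step. The space of $z$ contains $\frac12$-separated unit vectors $w_s$, one for each $s\in\mathcal S$. Since $|\mathcal S|\le(2e/\theta)^{\theta n}$, Lemma~\ref{codes}(b) and \eqref{times} show that $O(\theta n\log(1/\theta))$ coordinates suffice. By \eqref{up} they fit in $\R^d$. The losses ignore any other coordinates.

Let $\mathbb Q_B$ be the set of rationals with denominator at most $B$. It is $B^{-2}$-separated, so the sets
\[
\Lambda_0=\rho_0\mathbb Z,\qquad\Lambda_1=\rho_0\mathbb Z\times\eta\rho_0\mathbb Q_B^{\dim u},\qquad\Lambda_2=\rho_0\mathbb Z\times\eta\rho_1\mathbb Q_B^{\dim v}
\]
are $\rho_0$-, $\rho_1$- and $\rho_2$-separated, respectively. Define tables on them as follows. All entries and blocks not mentioned are zero.
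\begin{itemize}
\item For $0\le r<Q$, block $r$ of $g_0^\xi(rk\rho_0)$ is $\phi(\xi,\xi)$.
\item Let $t$ be a recorded step of round $r$. Suppose that block $r$ of $u/(\eta\rho_0)$ is a mean of at most $B$ vectors $\phi(\xi',\xi')$, and let $\lambda$ be the smallest of these $\xi'$. It is well defined by Lemma~\ref{codes}(a). Then block $t$ of $g_1^\xi(t\rho_0,u)$ is $\phi(\lambda,\xi)$.
\item Suppose that every block of $v/(\eta\rho_1)$ is a mean of $B$ values of $\phi$. Recover the pairs, and within each round group their second entries by their first entries. If the result is the record of some run under some partition, let $s$ be its image under Lemma~\ref{decode} and put $g_2(t_1\rho_0,v)=w_s$.
\end{itemize}
Next define
\begin{align*}
\kappa(c)&=-\frac A{\gamma T}\int_0^c\beta\Big(\frac r{4A}\Big)dr,\qquad
\alpha(r)=\min\Big\{\ell r,\ \frac{16A}{\gamma T},\ \ell\max\{A-r,0\}\Big\},\\
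H(c,z,y,\xi)&=\ell A^2\Big(1-\beta\Big(\frac cA\Big)\Big)\sum_{s\in\mathcal S}\beta\Big(\frac{2\|z-Aw_s\|}A\Big)\Big(s_\xi\sin\frac yA-|s_\xi|\Big).
\end{align*}
With $\psi$ as in Lemma~\ref{drift}, the dataset is
\begin{align*}
f(x,\xi)={}&\kappa(c)+W_{\rho_0,g_0^\xi}(c;u)+W_{\rho_1,g_1^\xi}((c,u);v)+W_{\rho_2,g_2}((c,v);z)\\
&-\int_0^{\|z\|}\alpha(r)\,dr+H(c,z,y,\xi)+\psi(y).
\end{align*}
It does not depend on the partition.

\medskip\noindent\emph{Step 2: Assumption~\ref{ass}.}
The implied constants in this step do not depend on $C_0$ or $C_1$. The summands of $H$ have disjoint supports in $z$. So at each $x$ there is one $s\in\mathcal S$, the same for all $\xi$, with
\[
|H|\le2\ell A^2|s_\xi|,\qquad\|\nabla H\|\lesssim\ell A|s_\xi|,\qquad\|\nabla^2H\|\lesssim\ell .
\]
The map $z\mapsto\alpha(\|z\|)z/\|z\|$ is $\ell$-Lipschitz, because $\alpha$ is $\ell$-Lipschitz and $0\le\alpha(r)\le\ell r$. Also $|\kappa''|\lesssim1/(\gamma T)$, and $\psi'$ is $5\ell$-Lipschitz. With Lemma~\ref{writer}, every sample gradient is $O(\ell)$-Lipschitz.

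Only $H$ and the first two $W$-terms depend on $\xi$. The variance is therefore
\[
O\big(\theta\ell^2A^2+\rho_0^2/(\gamma T)^2\big)=O(\theta\ell^2A^2)=O(\sigma^2/C_1^2).
\]
We have $f(0)=0$ and $\psi\ge0$. The mean of $H$ over $\xi$ is at least $-2\theta\ell A^2$, and each remaining term is at least $-16A^2/(\gamma T)$. So the gap is $O(\theta\ell A^2)=O(\sigma^2/(C_1L))=O(\Delta/C_1)$. Assumption~\ref{ass} holds once $C_1$ is large.

\medskip\noindent\emph{Step 3: recording.}
Fix any partition and any outcome of the draws. We claim that for $t\le t_1$ every worker has
\[
c=t\rho_0,\quad z=0,\quad(c,u)\in\Lambda_1,\quad(c,v)\in\Lambda_2,\quad\|u\|\le\rho_0/4,\quad\|v\|\le\rho_1/4 .
\]
At such a point $c\le A/4$, so $\nabla H=0$ and $-\gamma\kappa'(c)=\rho_0$. The radial term has zero gradient at $z=0$. By Lemma~\ref{writer}, the step taken for sample $\xi$ adds $\rho_0$ to $c$, $\eta\rho_0g_0^\xi$ to $u$, $\eta\rho_1g_1^\xi$ to $v$ and $\eta\rho_2g_2$ to $z$. The last increment is zero for $t<t_1$.

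Each block of $u$ or $v$ is written at one step only. By \eqref{rep}, after division by $\eta\rho_0$ or $\eta\rho_1$, it is therefore zero or a mean of $M_i$ or $B$ integer vectors. Moreover $\|u\|\le3n^3T\eta\rho_0=\rho_0/4$, and likewise $\|v\|\le\rho_1/4$. The claim follows by induction.

At a recorded step $t$ of round $r$ we have $\pi(t)\le rk$. So block $r$ of $u_t^i$ has not been averaged, and the tag $\lambda_{i,r}$ read by worker $i$ is the smallest sample of its own batch at step $rk$. Different workers have different tags, because their shards are disjoint.

At step $t_1$ we have $\pi(t_1)\ge Qk$, so all recorded steps have been averaged. Since $p_i/M_i=1/B$, block $t$ of $v$ then equals
\[
\frac{\eta\rho_1}B\sum_{i,j}\phi(\lambda_{i,r},\xi_t^{i,j})
\]
on every worker. Hence $g_2$ recovers the true record. With $s$ the vector of Lemma~\ref{decode}, all workers have $z_{t_1+1}^i=\eta\rho_2w_s$.

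\medskip\noindent\emph{Step 4: the clock.}
Where $c\ge(t_1+1)\rho_0$, the three $W$-terms have zero gradient by Lemma~\ref{writer}. Also $\partial_cH\le0$ everywhere. In this region every increment of the clock is therefore non-negative. It is at least $\rho_0$ if $c\le A$, and exactly $\rho_0$ if $c\le A/4$. By \eqref{rep} and induction, all workers remain in the region for $t>t_1$, and $c_t^i=t\rho_0$ for $t\le T/4$.

The average $\hat c_t$ is non-decreasing. While $\hat c_t<A/3$, workers of total weight at least $2/3$ have $c_t^i\le A$, so $\hat c$ grows by at least $2\rho_0/3$ per step. Thus $\hat c_t\ge A/3$ for $t\ge T/2$. For $t\ge2T/3$ we have $\pi(t)\ge t-2k\ge T/2$, and so
\begin{equation}\label{open}
c_t^i\ge\hat c_{\pi(t)}\ge A/3 .
\end{equation}

\medskip\noindent\emph{Step 5: amplifying.}
For $t_1<t\le T/4$ we have $\nabla H=0$, so only the radial term acts on $z$. All workers then share the value $z_t=r_tw_s$, where $r_{t+1}=r_t+\gamma\alpha(r_t)$. Since $\gamma\ell\le1$, the sequence $r_t$ is non-decreasing and at most $A$.

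While $r_t<7A/8$, the third entry in $\alpha$ is at least the second, because $\gamma\ell T\ge128$. So each step either multiplies $r_t$ by $1+\gamma\ell\ge2^{\gamma\ell}$ or adds $16A/T$ to it. There are at most $T/16$ steps of the second kind. The number of steps of the first kind is at most
\[
\frac{\log_2(A/(\eta\rho_2))}{\gamma\ell}=\frac{\log_2(TB^4/\eta^3)}{\gamma\ell}=O\Big(\frac{C_1\log(nT)}{\gamma L}\Big)=O\Big(\frac{C_1T}{C_0}\Big).
\]
By \eqref{times}, for large $C_0$ we reach $r_t\ge7A/8$ at some step $t\le T/4$.

From then on $\|z_t-Aw_s\|\le A/8$. At such points the cutoff in the summand $s$ of $H$ has value one and gradient zero, and the other summands vanish. Hence $\nabla_zH=0$, and the same recursion for $r_t$ continues to the end of the run.

\medskip\noindent\emph{Step 6: tilting.}
Every vector in $\mathcal S$ sums to zero, so $\partial_yf(x)=\psi'(y)$ for all $x$. By Step 5 and \eqref{open}, for $t\ge2T/3$,
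\[
\partial_yf(x_t^i,\xi)=\psi'(y_t^i)+\ell As_\xi\cos(y_t^i/A).
\]
As $|1-\cos r|\le|r|$, condition \eqref{tilt} holds with $\omega=\ell As$. Jensen's inequality and Lemma~\ref{decode} give
\[
\sum_ip_i\E|X_i|\ge\Big\lfloor\frac k2\Big\rfloor\frac{\ell A}n\,\E\sum_i\Big|\sum_{\xi\in\D_i}s_\xi\Big|\gtrsim k\ell A\theta=\frac{k\sigma\sqrt\theta}{C_1}.
\]
Lemma~\ref{drift} now yields $\Err(f,\mathcal P)^{1/2}\gtrsim\sigma\sqrt\theta\min\{1,\gamma Lk\}$.
\end{proof}

We turn to the upper bound. Put $\delta_\xi(x)=\nabla f(x,\xi)-\nabla f(x)$ and
\[
Z(x)=\sum_ip_i\|\nabla f_i(x)-\nabla f(x)\|=\frac1n\sum_i\Big\|\sum_{\xi\in\D_i}\delta_\xi(x)\Big\| .
\]
The next lemma follows the usual analysis of the average model, but it needs the dissimilarity only along the trajectory. Expectations now include the partition, which may have any distribution.

\begin{lemma}\label{traj}
Under Assumption~\ref{ass}, let $\gamma Lk\le1/5$ and $\bar\zeta^2=\max_{t<T}\E Z(\hat x_t)^2$. Then $\E\,\Err(f,\mathcal P)\lesssim U(\bar\zeta^2)$. Moreover, in every run, $\|\hat x_t\|^2\lesssim T\Delta/L+T^2n\sigma^2/L^2$ for all $t<T$.
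\end{lemma}

\begin{proof}
Put $e_t=\sum_ip_i\|x_t^i-\hat x_t\|$ and $\nu_t^i=\frac1{M_i}\sum_j\delta_{\xi_t^{i,j}}(\hat x_t)$. Smoothness gives
\begin{equation}\label{split}
\|G_t^i-\nabla f(\hat x_t)-\nu_t^i\|\le L\|x_t^i-\hat x_t\| .
\end{equation}
By \eqref{rep}, $x_t^i-\hat x_t=-\gamma\sum_{\tau=\pi(t)}^{t-1}(G^i_\tau-\hat G_\tau)$. The terms $\nabla f(\hat x_\tau)$ cancel, so
\begin{equation}\label{cons}
e_t\le2\gamma\sum_ip_i\Big\|\sum_{\tau=\pi(t)}^{t-1}\nu_\tau^i\Big\|+2\gamma L\sum_{\tau=\pi(t)}^{t-1}e_\tau .
\end{equation}
The sums over $\tau$ have at most $2k$ terms.

Write $\nu_\tau^i=\nabla f_i(\hat x_\tau)-\nabla f(\hat x_\tau)+m_\tau^i$. Given the partition and the earlier draws, the $m^i_\tau$ are centered and independent across workers, and
\[
\sum_ip_i^2\,\E\|m_\tau^i\|^2\le\sum_i\frac{p_i^2}{M_in_i}\sum_{\xi\in\D_i}\|\delta_\xi(\hat x_\tau)\|^2\le\frac{\sigma^2}B .
\]
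By Cauchy--Schwarz and the orthogonality of martingale differences, $\E(\sum_ip_i\|\sum_\tau m_\tau^i\|)^2\le2kN\sigma^2/B$. Take $L^2$ norms in \eqref{cons} and use $4\gamma Lk\le4/5$. This gives
\[
\max_{t<T}(\E e_t^2)^{1/2}\le10\gamma\big(\sqrt{2kN\sigma^2/B}+2k\bar\zeta\big).
\]

By \eqref{split}, $\hat G_t$ is the sum of $\nabla f(\hat x_t)$, the centered vector $\sum_ip_im_t^i$, and a vector of norm at most $Le_t$. Smoothness, Young's inequality and $\gamma L\le1/5$ yield
\[
\E f(\hat x_{t+1})\le\E f(\hat x_t)-\frac\gamma5\E\|\nabla f(\hat x_t)\|^2+\gamma L^2\E e_t^2+\frac{3\gamma^2L\sigma^2}{2B}.
\]
Summing over $t$ proves the first claim.

For the second claim, note that $\|\delta_\xi\|\le\sigma\sqrt n$. So \eqref{cons} gives $Le_t\le4\sigma\sqrt n$ in every run, and $\|\hat G_t-\nabla f(\hat x_t)\|\le5\sigma\sqrt n$. Smoothness then gives
\[
f(\hat x_{t+1})\le f(\hat x_t)-\tfrac25\gamma\|\hat G_t\|^2+\tfrac{25}2\gamma n\sigma^2 .
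\]
Hence $\|\hat x_t\|^2\le\gamma^2T\sum_{\tau<T}\|\hat G_\tau\|^2\lesssim\gamma T(\Delta+\gamma Tn\sigma^2)$, and $\gamma\le1/L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{upper}}]
Every partition has $Z\le\sigma$, so Lemma~\ref{traj} gives the bound $U(\sigma^2)$. For a uniform partition we bound $\bar\zeta$ in two further ways.

\medskip\noindent\emph{The number of epochs.}
Condition on the draws before step $t$, but not on the partition. The draws determine $\hat x_t$; write $\delta_\xi=\delta_\xi(\hat x_t)$. Let $S$ be the set of samples drawn and let $V=\D\setminus S$. The draws have the same likelihood under all partitions consistent with them. So each $V_i=V\cap\D_i$ is a uniformly random subset of $V$ of known size.

Let $\bar\delta$ be the mean of $\delta_\xi$ over $V$, or zero if $V$ is empty. Since $|V|\bar\delta=-\sum_{\xi\in S}\delta_\xi$,
\[
nZ(\hat x_t)\le2\sum_{\xi\in S}\|\delta_\xi\|+\sum_i\Big\|\sum_{\xi\in V_i}(\delta_\xi-\bar\delta)\Big\| .
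\]
The first term is at most $2\sigma\sqrt{|S|n}\le2n\sigma\sqrt E$. A sum sampled without replacement has no larger variance than one sampled with replacement. So the second term has second moment at most $N\sum_{\xi\in V}\|\delta_\xi-\bar\delta\|^2\le Nn\sigma^2$. As $N/n\le E$, we obtain $\bar\zeta\le3\sigma\sqrt E$.

\medskip\noindent\emph{The dimension.}
Fix $x$. First assign each sample independently to worker $i$ with probability $p_i$, and define $Z(x)$ by its second formula. Then $\sum_{\xi\in\D_i}\delta_\xi(x)$ is centered and has second moment at most $p_in\sigma^2$, so $\E Z(x)\le\sigma\sqrt{N/n}$. Reassigning sample $\xi$ changes $Z(x)$ by at most $2\|\delta_\xi(x)\|/n$, and the squares of these numbers sum to at most $4\sigma^2/n$. By the bounded differences inequality \citep{mcdiarmid}, $Z(x)$ exceeds its mean by $a>0$ with probability at most $\exp(-na^2/(2\sigma^2))$.

The shard sizes equal their means $n_1,\dots,n_N$ with probability at least $(n+1)^{-N}$ \citep[Theorem 11.1.4]{cover}. Conditioning on this event gives the uniform partition, for which therefore
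\[
\Pr\big(Z(x)>\sigma\sqrt{N/n}+a\big)\le(n+1)^N\exp\big(-na^2/(2\sigma^2)\big).
\]
By Lemma~\ref{traj}, all $\hat x_t$ lie in a fixed ball. This ball has a net of mesh $\sigma/(L\sqrt n)$ with $\exp(O(d\iota))$ points, and $Z$ is $2L$-Lipschitz. A union bound over the net and integration of the tail give $\bar\zeta^2\lesssim\sigma^2(d+N)\iota/n$. Lemma~\ref{traj} completes the proof.
\end{proof}

For the corollaries we need the first three terms of \eqref{U}. The examples are of a familiar kind, and we check that they work under every partition.

\begin{lemma}\label{three}
\begin{itemize}
\item[(a)] For every $\gamma$, $\Err^*\gtrsim\min\{L\Delta,\Delta/(\gamma T)\}$.
\item[(b)] If $T\ge2$, $\gamma LT\ge2$, all $n_i\ge2$ and $d\ge\log_2n+2$, then $\Err^*\gtrsim\min\{1,\gamma L\}\sigma^2/B$.
\item[(c)] If $2\le k\le T/24$, $\gamma LT\ge5$, $\gamma Lk\le1$ and $\max_iM_i\le2\min_iM_i$, then $\Err^*\gtrsim\gamma^2L^2kN\sigma^2/B$.
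\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\tau=\max\{\gamma T,\sup|\beta'|/L\}$ and $\epsilon^2=\Delta/(2\tau)$. Give every sample the loss $-\epsilon\int_0^c\beta(r/(4\tau\epsilon))\,dr$. It is $L$-smooth, and its gap is at most $\frac43\tau\epsilon^2\le\Delta$. All workers follow $c_t=t\gamma\epsilon\le\tau\epsilon$, where the gradient has norm $\epsilon$.

(b) Take $\frac12$-separated unit vectors $w_1,\dots,w_n$ with mean $\bar w$. Put $L'=\min\{L,1/\gamma\}$ and
\[
f(x,\xi)=\tfrac{L'}2\|x\|^2+\sigma\langle w_\xi-\bar w,x\rangle .
\]
Two independent draws from a shard differ with probability at least $1/2$, so $w_\xi$ has variance at least $1/16$ on every shard. Thus $\hat x_{t+1}=(1-\gamma L')\hat x_t-\gamma\nu_t$, with independent centered $\nu_t$ of variance at least $\sigma^2/(16B)$. For $t\ge T/2\ge1/(\gamma L')$,
\[
\E\|\nabla f(\hat x_t)\|^2\ge\frac{(\gamma L'\sigma)^2}{16B}\sum_{j<t}(1-\gamma L')^{2j}\gtrsim\frac{\gamma L'\sigma^2}B .
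\]

(c) Choose $\omega_\xi$ with sum zero and $\sigma/2\le|\omega_\xi|\le\sigma$, using opposite pairs and, for odd $n$, one triple $(\sigma,-\sigma/2,-\sigma/2)$. Let $f(y,\xi)=\psi(y)+\omega_\xi y$ with $\ell=L/5$. Let $X$ be the sum of $\omega_\xi$ over $m$ draws from a shard on which $\omega$ has mean $\mu$. Then $\E X^2\ge\max\{m\sigma^2/4,m^2\mu^2\}$ and $\E X^4\lesssim m^2\sigma^4+m^4\mu^4\lesssim(\E X^2)^2$. H\"older's inequality gives
\[
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\gtrsim\sigma\sqrt m .
\]
Hence $\E|X_i|\gtrsim\sigma\sqrt{k/M_i}\gtrsim\sigma\sqrt{kN/B}$, and Lemma~\ref{drift} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{rate}}]
The best partition is at least as good as a random one, so the upper bounds follow from Theorem~\ref{upper} and $N\le d$.

For the lower bounds, take $C_2\ge C_0\log C_2$ large. The hypotheses imply $k\le T/C_2$ and $\max_ip_i\le2/3$. Lemma~\ref{three} gives the first three terms of \eqref{U}. For the fourth, put
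\[
\theta=\frac{\min\{1,E\}}{C_2}\quad\text{if }d\ge n,\qquad\theta=\frac{\min\{E,d/(n\log n)\}}{C_2}\quad\text{if }d<n .
\]
Then $\theta\ge B/n$, and \eqref{up} holds. If \eqref{down} also holds, Theorem~\ref{lower} gives $\Err^*\gtrsim\gamma^2L^2k^2\theta\sigma^2$.

Otherwise there are two cases. If $\theta<C_0/(k\min_iM_i)$, then $k\theta\lesssim N/B$, and the fourth term is at most a constant times the third. If $\theta<C_0/(\gamma LT)$, then $\theta\sigma^2\lesssim\Delta/(\gamma T)$, and it is at most a constant times the first. So $\Err^*$ dominates each of the four terms up to a constant, and hence their sum.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{comm}}]
Put
\[
k^*=\min\big\{T^{1/2}N^{-3/2},\ T^{1/4}N^{-3/4}\min\{1,E\}^{-1/2}\big\}\ge1 .
\]
The claimed number of rounds has the order of $T/k^*$. Theorem~\ref{upper} with $\gamma=\frac15\sqrt{N/T}$ and $k=\lfloor k^*\rfloor$ shows that it is achieved.

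Conversely, suppose that $\Err^*=O(1/\sqrt{NT})$. Lemma~\ref{three}(a) forces $\gamma=\Omega(\sqrt{N/T})$, and then Lemma~\ref{three}(b) forces $\gamma=O(\sqrt{N/T})$. In particular $\gamma\to0$ and $\gamma T/\log(nT)\to\infty$. If $k=1$, then $k\le k^*$. If $k\ge2$ and $\gamma k\le1/5$, Corollary~\ref{rate} gives
\[
\frac NT\big(k+k^2\min\{1,E\}\big)=O\Big(\frac1{\sqrt{NT}}\Big),
\]
which means that $k=O(k^*)$.

Finally, let $E\ge1$ and $1/(5\gamma)<k\le T/C_0$. Then $k\to\infty$, and Theorem~\ref{lower} applies with $\theta=1/C_2$. It gives $\Err^*\gtrsim1$, so no such period achieves a linear speedup.
\end{proof}

\end{document}
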